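# A short proof of the Lévy law for Cauchy random band matrices with strong diagonal disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short and complete proof of Frahm's law for the averaged local density of states of Cauchy random band matrices: the line shape is a Lévy distribution of index $1/2$ and width $\alpha$, and the averaged amplitude of a site state decays as $e^{-\sqrt{\alpha t}}$. The assumptions are the original ones, namely a large bandwidth $b$, a site away from the boundary, and $\alpha$ and the energy small compared with the Cauchy diagonal disorder. The same proof covers Lévy couplings of every index $0<\mu<2$. For Cauchy couplings we also bound the localization length from both sides, without a $\sigma$ model. The bounds show that the prediction $\xi=b\gamma$, where $\gamma$ is the dimensionless coupling, fails for $1\ll\gamma\ll b/\ln^4b$.

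---

Random band matrices are a standard model for localization in quasi one-dimensional systems [1]. Ensembles in which the diagonal disorder dominates came up in the problem of two interacting particles [2]. If their couplings have finite variance, the local density of states is a Lorentzian of Breit-Wigner type [3]. The central result of Frahm's letter [4] is that Cauchy couplings turn this Lorentzian into a much broader Lévy distribution of index $1/2$.

The derivation in [4] contains two uncontrolled steps. All couplings that do not touch the site under study are discarded, and an auxiliary function is expanded at small argument inside an oscillatory integral. We know of no earlier complete proof. The general theory of heavy-tailed matrices, begun in [5] and made rigorous in [6], proceeds through truncation, concentration estimates and self-consistent equations. Stable distributions of level widths and stretched exponentials were later found for Lévy-Rosenzweig-Porter matrices, using the Wigner-Weisskopf and cavity approximations [7,8].

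None of this machinery is needed here. We keep the exact starting point of [4], which is Lloyd's average [9] followed by block inversion and a time integral. The asymptotic expansion is replaced by the law of large numbers, by means of a Gaussian identity familiar from work on stable variables [10]. This treats all Lévy indices at once. The discarded couplings and the long times are then controlled by the Cauchy-Schwarz inequality, used directly and in the iterated form due to Finner [11].

Ref. [4] also predicts a localization length from a supersymmetric $\sigma$ model. We do not rederive that model, and the prediction cannot be proved as stated, because it is false in a large part of its proposed range. We show this with the fractional moment method [12] in the form given by Schenker [13], and we add a bound in the opposite direction.

The ensemble consists of real symmetric $N\times N$ matrices $H_{kl}=\eta_k\delta_{kl}+U_{kl}$ whose elements are independent up to symmetry. The $\eta_k$ are Cauchy distributed with width $w=W/\pi$. The couplings are $U_{kl}=U_0\zeta_{kl}$ for $0<|k-l|\le b$ and vanish otherwise, where $\zeta_{kl}$ has the density

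$$
L_\mu(s)=\frac1\pi\,\mathrm{Re}\int_0^\infty e^{its-t^\mu}\,dt . \tag{1}
$$

The index $0<\mu<2$ is fixed, and $\mu=1$ is the Cauchy case. Besides its characteristic function, we use two standard facts about this law [14], both evident for $\mu=1$: its density is bounded, and $P(|\zeta|>r)\ge c(1+r)^{-\mu}$. Here and below, $c$ and $C$ are positive constants that depend only on $\mu$ and may change from line to line.

Fix a site $b<j\le N-b$ and let $K$ be the set of its $2b$ neighbours. The local density of states is

$$
\rho_j(E)=-\frac1\pi\lim_{\delta\downarrow0}\mathrm{Im}\,\langle G_{jj}(E+i\delta)\rangle_j,\qquad G(z)=(z-H)^{-1},
$$

where $\langle\cdots\rangle_j$ averages over everything except $\eta_j$. With $g$ a standard Gaussian variable, put

$$
\alpha=\frac{2U_0^2}{w}\,(2b\,m_\mu)^{2/\mu},\qquad m_\mu=\langle|g|^\mu\rangle . \tag{2}
$$

Until Theorem 1, limits are taken along an arbitrary sequence of parameters $N,b,j,W,U_0,E$ such that

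$$
b\to\infty,\qquad \alpha/W\to0,\qquad E/W\to0 . \tag{3}
$$

This is the regime of [4]. We may therefore assume that $b$ is large and that $\alpha,|E|\le w$.

Let $\tilde U$ be $U$ with row and column $j$ removed, and let $u=(U_{kj})_{k\ne j}$. For $\mathrm{Im}\,z>0$, the function $G_{jj}(z)$ is analytic and bounded when the $\eta_k$ range over the closed lower half-plane. By Poisson's formula, the average over $\eta_k$ amounts to setting $\eta_k=-iw$. Doing this for all $k\neq j$ and inverting by blocks gives

$$
\langle G_{jj}(z)\rangle_j=\Big\langle\frac{1}{z-\eta_j-u^T(z+iw-\tilde U)^{-1}u}\Big\rangle . \tag{4}
$$

We introduce the vector $v=u/\sqrt{w\alpha}$ and the real symmetric matrix $A=(\tilde U-E)/w$, which are independent, and set

$$
X=|v|^2,\qquad Z=v^T(1+iA)^{-1}v,\qquad Y=\mathrm{Re}\,Z=v^T(1+A^2)^{-1}v .
$$

Almost surely $Y>0$, and at $z=E$ the denominator in (4) is $E-\eta_j+i\alpha Z$. Hence, with $s=(E-\eta_j)/\alpha$,

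$$
\alpha\rho_j(E)=\frac1\pi\,\mathrm{Re}\Big\langle\frac1{Z-is}\Big\rangle=\frac1\pi\,\mathrm{Re}\int_0^\infty e^{its}\,\langle e^{-tZ}\rangle\,dt . \tag{5}
$$

The interchanges of limit, average and integral only require $\langle1/Y\rangle<\infty$, which follows from (10) below. Indeed, for $z=E+i\delta$ with $0\le\delta\le w$, the denominator in (4) has imaginary part at least $\alpha Y/2$.

In view of (1), it remains to show that $\langle e^{-tZ}\rangle\to e^{-t^{\mu/2}}$ with an integrable bound. This takes three observations.

*First, $X$ has the required limit.* Let $g_k$, $k\in K$, be independent standard Gaussian variables. Averaging $\exp(i\sqrt{2t}\sum_k g_kv_k)$ in the two possible orders and using (2), we get

$$
\langle e^{-tX}\rangle=\Big\langle\exp\Big(-t^{\mu/2}\,\frac1{2b}\sum_{k\in K}\frac{|g_k|^\mu}{m_\mu}\Big)\Big\rangle\longrightarrow e^{-t^{\mu/2}} \tag{6}
$$

by the law of large numbers. By Jensen's inequality the middle expression is at least $1-t^{\mu/2}$, for every $b$. Taking $t=1/x$ gives

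$$
P(X>x)\le\frac{\langle1-e^{-X/x}\rangle}{1-e^{-1}}\le2x^{-\mu/2}. \tag{7}
$$

The same estimate controls $A$. Each column of $\tilde U$ contains at most $2b$ couplings and has a zero on the diagonal. So, for each basis vector $e_k$, the quantity $|Ae_k|^2$ is stochastically dominated by $(E/w)^2+(\alpha/w)X$, which tends to zero in probability.

*Second, $Z$ is close to $X$.* Put $\hat v=v/|v|$. Then $Z/X-1=-i\,\hat v^TA(1+iA)^{-1}\hat v$, and Cauchy-Schwarz gives $|Z/X-1|^2\le\hat v^TA^2(1+A^2)^{-1}\hat v$. Symmetry under sign changes and permutations gives $\langle\hat v_k\hat v_l\rangle=\delta_{kl}/2b$ for $k,l\in K$. Since $\hat v$ is independent of $A$,

$$
\big\langle|Z/X-1|^2\big\rangle\le\frac1{2b}\sum_{k\in K}\big\langle\min(1,|Ae_k|^2)\big\rangle\longrightarrow0 . \tag{8}
$$

Together with (7), this shows that $Z-X\to0$ in probability. As $|e^{-tZ}-e^{-tX}|\le\min(2,t|Z-X|)$, the limit (6) also holds with $Z$ in place of $X$.

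*Third, $Y$ is rarely small.* Put $D_k^2=1+|Ae_k|^2=e_k^T(1+A^2)e_k$. Cauchy-Schwarz gives $v_k^2\le D_k^2\,Y$. The event $Y\le y$ therefore forces all the $2b$ events

$$
B_k=\{|\zeta_{jk}|\le rD_k\},\quad k\in K,\qquad r=\sqrt{2y}\,(2b\,m_\mu)^{1/\mu}.
$$

Each of them satisfies

$$
P(B_k)\le(1+r^{-\mu})^{-c}\qquad\text{for all }r>0 . \tag{9}
$$

To check this, note that $D_k$ is independent of $\zeta_{jk}$ and that $P(D_k>d)\le Cd^{-\mu}$ by (7). For $r\le1$ we have

$$
P(B_k)\le P(|\zeta|\le\sqrt r\,)+P(D_k>1/\sqrt r\,)\le Cr^{\mu/4},
$$

which gives (9) for $r$ below a small constant $r_0$. For $r\ge r_0$, take a constant $d_0$ with $P(D_k\le d_0)\ge1/2$. Then $P(B_k)\le1-\frac12P(|\zeta|>d_0r)\le e^{-cr^{-\mu}}$, which gives (9) again.

The event $B_k$ depends only on column $k$ of $U$, so each independent coupling enters at most two of these events. For nonnegative functions $f_k$ with this property, $\langle\prod_kf_k^{1/2}\rangle\le\prod_k\langle f_k\rangle^{1/2}$. This is Finner's inequality [11], and it follows by integrating out one variable at a time with Cauchy-Schwarz. Applied to the indicators of the $B_k$, it gives

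$$
P(Y\le y)\le\Big(1+\frac{y^{-\mu/2}}{Cb}\Big)^{-cb}\le Cy^2 . \tag{10}
$$

The last step holds once $cb\ge4/\mu$, because $(1+a/x)^x$ increases with $x$ for $a>0$.

It follows from (10) that $|\langle e^{-tZ}\rangle|\le\langle e^{-tY}\rangle\le\min(1,C/t^2)$. By (1), (5) and dominated convergence,

$$
\sup_{\eta_j}\big|\alpha\rho_j(E)-L_{\mu/2}(s)\big|\le\frac1\pi\int_0^\infty\big|\langle e^{-tZ}\rangle-e^{-t^{\mu/2}}\big|\,dt\longrightarrow0 .
$$

The time evolution needs no further estimate. For almost every $U$, the fraction in (4) is continuous up to the real axis, so it is the Stieltjes transform of an absolutely continuous probability measure. The averaged spectral measure of site $j$ is thus absolutely continuous, with density $\rho_j$. If $\eta_j/W\to0$, then $E=\eta_j+\alpha s$ satisfies (3) for every fixed $s$. The probability densities $\alpha\rho_j(\eta_j+\alpha s)$ then converge pointwise to $L_{\mu/2}(s)$. By Scheffé's lemma they converge in $L^1$, so their Fourier transforms converge uniformly. We have proved the main result.

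**Theorem 1.** *Fix $0<\mu<2$. Let $b\to\infty$ and $\alpha/W\to0$, with $N$ and $j$ arbitrary subject to $b<j\le N-b$. If $E/W\to0$, then*

$$
\sup_{\eta_j\in\mathbb R}\Big|\alpha\rho_j(E)-L_{\mu/2}\Big(\frac{E-\eta_j}{\alpha}\Big)\Big|\to0 . \tag{11}
$$

*If $\eta_j/W\to0$, then*

$$
\sup_{t\in\mathbb R}\Big|\big\langle(e^{-itH})_{jj}\big\rangle_j-e^{-it\eta_j-|\alpha t|^{\mu/2}}\Big|\to0 . \tag{12}
$$

For Cauchy couplings $m_1=\sqrt{2/\pi}$, so $\alpha=16U_0^2b^2/W$. The line shape $L_{1/2}$, its width and the decay law $e^{-\sqrt{\alpha t}}$ are exactly those of [4]. For other $\mu$, eq. (2) supplies the constant in the scaling $\alpha\sim b^{2/\mu}U_0^2/W$ stated there.

Our second subject is localization, for which we take $\mu=1$. At a fixed real energy $E$, the Green function exists almost surely. Let $\lambda_-$ and $\lambda_+$ be the lower and upper limits of $-N^{-1}\langle\ln|G_{1N}(E)|\rangle$ as $N\to\infty$, the average now being over all elements. Either of $1/\lambda_\pm$ may serve as the localization length $\xi$. Define

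$$
\gamma=\frac{2\pi b^3U_0^2}{W^2},\qquad \ell=\ln\frac{w}{bU_0}=\frac12\ln\frac{2b}{\pi\gamma}.
$$

The prediction of [4] is $\xi=b\gamma$ for $1\ll\gamma\ll b$. In place of (3) we now assume

$$
b\ge8,\qquad|E|\le W,\qquad\ell\ge2\ln\ln b+5 . \tag{13}
$$

In particular $\alpha/w=(16/\pi)e^{-2\ell}\le1$.

For a finite set $\Lambda$ of sites, write $G^\Lambda=(E-H_\Lambda)^{-1}$, where $H_\Lambda$ is the restriction of $H$. For distinct $x,y\in\Lambda$, block inversion gives

$$
G^\Lambda_{xy}=G^\Lambda_{yy}\sum_kG^{\Lambda\setminus y}_{xk}\,U_{ky},\qquad G^\Lambda_{yy}=\frac1{E-\eta_y-S}. \tag{14}
$$

The sum runs over $k\in\Lambda$ with $0<|k-y|\le b$, and $S$ is real and independent of $\eta_y$. We shall take first a fractional power of (14) and then its logarithm.

Let $p=1-1/\ln b$, so that $1/2<p<1$. The absolute moments of orders $p$ and $-p$ of a standard Cauchy variable both equal $c_p=1/\cos(\pi p/2)\le\ln b$. Since the Cauchy density is symmetric and unimodal, the $\eta_y$-average of $|G^\Lambda_{yy}|^p$ is at most $c_pw^{-p}$. Subadditivity of the $p$-th power and independence then give

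$$
\langle|G^\Lambda_{xy}|^p\rangle\le q\,\max_k\,\langle|G^{\Lambda\setminus y}_{xk}|^p\rangle,\qquad q=2b\,c_p^2\,(U_0/w)^p\le2e^{1-p\ell}\ln^2b .
$$

Using $1/p\le1+2/\ln b$, we find $p^{-1}\ln(1/q)\ge\ell-2\ln\ln b-5\ge0$. Thus $q\le1$. As $|x-k|\ge|x-y|-b$, induction on the size of $\Lambda$ yields

$$
\langle|G^\Lambda_{xy}|^p\rangle\le c_p\,w^{-p}\,q^{|x-y|/b}\qquad\text{for all }x,y\in\Lambda . \tag{15}
$$

By Jensen's inequality, $b\lambda_-\ge p^{-1}\ln(1/q)\ge\ell-2\ln\ln b-5$.

For the opposite bound we need Lloyd's average for logarithms, $\langle\ln|\eta_k-z|\rangle=\ln|z+iw|$ for $\mathrm{Im}\,z\ge0$. The determinant of $E-H_\Lambda$ is affine in $\eta_k$. By block inversion, its root lies in the closed upper half-plane whenever the other diagonal elements lie in the closed lower one. Averaging $\ln|\det(E-H_\Lambda)|$ over the diagonal elements one after another therefore sets each of them to $-iw$. Now $G^\Lambda_{yy}$ is a ratio of two such determinants. With $u=(U_{ky})_{k\in\Lambda\setminus y}$, we obtain

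$$
\begin{aligned}
\langle\ln|G^\Lambda_{yy}|\rangle&=-\big\langle\ln|E+iw-u^T(E+iw-U_{\Lambda\setminus y})^{-1}u|\big\rangle\\
&\ge-\big\langle\ln(|E|+w+|u|^2/w)\big\rangle\ \ge\ -\ln w-C ,
\end{aligned}
$$

where the last step uses (7) and $\alpha\le w$.

Given $H_{\Lambda\setminus y}$, the sum in (14) is itself a centred Cauchy variable, of width $U_0\sum_k|G^{\Lambda\setminus y}_{xk}|$. The mean logarithm of the modulus of such a variable is the logarithm of its width. Hence

$$
\langle\ln|G^\Lambda_{xy}|\rangle\ge\ln\frac{U_0}w-C+\Big\langle\ln\sum_k|G^{\Lambda\setminus y}_{xk}|\Big\rangle . \tag{16}
$$

The positive parts of these logarithms are integrable by (15).

Let $f(y)$ be the infimum of $\langle\ln|G^\Lambda_{1y}|\rangle$ over all finite $\Lambda\supset\{1,\dots,y\}$. We have seen that $f(1)>-\infty$. For $1<y\le b+1$, keeping only $k=1$ in (16) shows that $f(y)>-\infty$. For larger $y$, keep the $M=\lceil b/\ell\rceil$ sites $k=y-b,\dots,y-b+M-1$. The sum of these terms is at least $M$ times their geometric mean, so

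$$
f(y)\ge-(\ell+\ln\ell+C)+\min_{y-b\,\le\,k\,\le\,y-b(1-1/\ell)}f(k).
$$

Iteration gives $b\lambda_+\le(\ell+\ln\ell+C)/(1-1/\ell)$. Enlarging $C$, we arrive at the second result.

**Theorem 2.** *For Cauchy couplings and under the assumptions (13),*

$$
\ell-2\ln\ln b-5\ \le\ b\lambda_-\ \le\ b\lambda_+\ \le\ \ell+\ln\ell+C , \tag{17}
$$

*where $C$ is an absolute constant.*

Consequently $\xi/b\to0$ whenever $b\to\infty$ with $\gamma\ll b/\ln^4b$ and $|E|\le W$. For example, if $\gamma=b^\theta$ with fixed $0<\theta<1$, then

$$
\xi=(1+o(1))\,\frac{2b}{(1-\theta)\ln b},
$$

whereas the predicted value is $b^{1+\theta}$. The discrepancy does not come from our choice of the element $G_{1N}$, because (15) bounds all elements. Nor is there a conflict with the numerical data of [4], since their range $10\le b\le100$, $\gamma\ge10^{-3}$ lies entirely outside (13). A recent physical analysis of a related model also finds that heavy-tailed hopping drives the system towards localization as $\mu$ decreases to $1$ [15].

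The value $b\gamma$ is obtained in [4] as the harmonic mean of the $\sigma$ model coefficient $\xi_x(U)=(4\pi^2/W^2)\sum_{k=1}^bk^2U_{x,x+k}^2$. That evaluation is correct. The Gaussian identity behind (6), with weights $k$ and integrated over $t$, gives

$$
\langle\xi_x(U)^{-1}\rangle=\frac{W^2\,\langle R^{-2}\rangle}{\pi^2U_0^2\,b^2(b+1)^2},\qquad R=\sum_{k=1}^ba_k|g_k|,\quad a_k=\frac{2k}{b(b+1)} .
$$

As $b\to\infty$, $R\to\sqrt{2/\pi}$ in mean square. Moreover $R\ge\prod_k|g_k|^{a_k}$, so Jensen's inequality gives $\langle R^{-4}\rangle\le\langle|g|^{-1/2}\rangle^8$ for $b\ge15$. Therefore $\langle R^{-2}\rangle\to\pi/2$ and $b\gamma\,\langle\xi_x(U)^{-1}\rangle\to1$. What fails is the identification of this mean with the localization length.

To conclude, for large $b$ and $\alpha,|E|\ll W$, the Lévy form of the local density of states follows from the law of large numbers (6) and the two Cauchy-Schwarz estimates (8) and (10), for every $0<\mu<2$. For Cauchy couplings with $\gamma\ll b/\ln^4b$, this broad averaged line coexists with a localization length much smaller than the bandwidth. We make no claim about the localization length in the remaining window $b/\ln^4b\lesssim\gamma\ll b$, or for $\mu\ne1$.

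---

[1] Y. V. Fyodorov and A. D. Mirlin, Phys. Rev. Lett. **67**, 2405 (1991).

[2] D. L. Shepelyansky, Phys. Rev. Lett. **73**, 2607 (1994).

[3] P. Jacquod and D. L. Shepelyansky, Phys. Rev. Lett. **75**, 3501 (1995); Y. V. Fyodorov and A. D. Mirlin, Phys. Rev. B **52**, R11580 (1995); K. Frahm and A. Müller-Groeling, Europhys. Lett. **32**, 385 (1995).

[4] K. M. Frahm, *Localization and absence of Breit-Wigner form for Cauchy random band matrices*, arXiv:cond-mat/0101431.

[5] P. Cizeau and J.-P. Bouchaud, Phys. Rev. E **50**, 1810 (1994).

[6] G. Ben Arous and A. Guionnet, Commun. Math. Phys. **278**, 715 (2008); S. Belinschi, A. Dembo and A. Guionnet, *Spectral measure of heavy tailed band and covariance random matrices*, arXiv:0811.1587.

[7] C. Monthus, *Multifractality of eigenstates in the delocalized non-ergodic phase of some random matrix models: Wigner-Weisskopf approach*, arXiv:1609.01121.

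[8] A. V. Lunkin and K. S. Tikhonov, SciPost Phys. **19**, 015 (2025), arXiv:2410.14437.

[9] P. Lloyd, J. Phys. C **2**, 1717 (1969).

[10] C. Bordenave and A. Guionnet, *Delocalization at small energy for heavy-tailed random matrices*, arXiv:1603.08845, Sec. 5.2.

[11] H. Finner, Ann. Probab. **20**, 1893 (1992).

[12] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[13] J. Schenker, *How large is large? Estimating the critical disorder for the Anderson model*, arXiv:1305.6987, Sec. 3.

[14] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Ch. XVII.

[15] E. Safonova, A. Lunkin and M. Feigel'man, *Analytical theory for anomalous diffusion in the Anderson model with heavy tails*, arXiv:2608.10868.
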